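# WHEN DENSITY ASCENT PRESERVES LABELS: A SHARP, DIMENSION-FREE LAW FOR ADVERSARIAL PURIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Density-guided purification moves an input along the gradient of the log-density before classifying it. Local analyses suggest that class overlap, class imbalance and unequal class geometry can each make it fail. We determine its worst-case label error over the whole trajectory, for all class distributions obtained by Gaussian smoothing. If a class has overlap $\omega$ with the others, and a smoothed sample carries $I$ nats about its position within the class, this error is $\Theta(\min\{1,\ \omega+I/\log(1/\omega)\})$. The constants do not depend on the dimension, the number of classes or the priors. In particular, density ascent is within a universal factor of the Bayes error whenever the classes are spherical Gaussians of equal variance. In that case the guarantee extends to adaptive attacks with any compact perturbation set, and bounds attack success in terms of Expected Adversarial Risk for every learner. In contrast, a variance ratio of $1+O(\log(1/\omega)/d)$ in high dimension $d$ can cause total failure.

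## 1 INTRODUCTION

Many test-time defenses move an input toward higher data density before classification (Yoon et al., 2021; Chen et al., 2024). The density contains no labels, so it is unclear why this should keep the correct label, let alone make it more certain.

Anonymous (2027) approach the question through Expected Adversarial Risk (EAR), the probability over training sets that the learned label at a point differs from the Bayes label. For Gaussian classes, they give pointwise conditions under which the density gradient reduces an approximation of EAR. They name overlap, prior imbalance and variance imbalance as possible obstacles. Pointwise conditions do not say where a trajectory ends or what fraction of the data loses its label. Their link between EAR and adaptive attacks also assumes that the errors of a learned classifier are locally nested.

We answer the global question. Two quantities determine the worst case: the overlap of a class with the other classes, and its spread, measured by mutual information. Prior imbalance has no effect beyond its effect on overlap. Variance imbalance matters because it creates spread.

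The analysis rests on an *effective density*, proportional to $p\exp(\|\nabla\log p\|^2/2)$. It increases along density ascent. It is also small on a surface that separates each class from its competitors, so it confines trajectories to one side of that surface. A Gaussian shifting argument shows that most trajectories become confined on the correct side, however many competitors there are and however heavy they are.

The paper makes three contributions.

- We prove matching upper and lower bounds on the label error of density ascent for arbitrary smoothed classes (Theorems 2 and 3).
- With one Gaussian per class, we obtain a constant-factor guarantee for all step sizes up to the mean-shift step and all compact attack sets (Theorem 1). It relates EAR to adaptive attack success with no assumption on the learner (Corollary 1).
- We prove an alignment inequality that holds at every point and involves no approximation (Proposition 1).

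## 2 PRELIMINARIES

**Smoothed classes.** The label $Y\in\{1,\dots,K\}$, $K\ge2$, has priors $\alpha_k>0$. The input is $X=S+G\in\mathbb R^d$, where $G$ is standard Gaussian and independent of $(S,Y)$. Given $Y=k$, the center $S$ has an arbitrary law $\nu_k$ with finite second moment. Writing $\varphi$ for the standard Gaussian density, the class and marginal densities are
$$q_k=\nu_k*\varphi,\qquad p=\sum_k\alpha_kq_k .$$
Up to rescaling, this model contains all finite nondegenerate Gaussian mixtures, all Gaussian kernel density estimates, and any finite-variance data to which Gaussian noise has been added.

We write $\gamma$ for the standard Gaussian measure, $\bar\Phi$ for the one-dimensional Gaussian tail, and $\mathbb B(x,r)$ for a closed Euclidean ball.

**Overlap and spread.** Let $\theta_k(x)=1-\alpha_kq_k(x)/p(x)$ be the posterior probability that the label is not $k$. Define
$$\omega_k=\mathbb E[\theta_k(X)\mid Y=k],\qquad L_k=\log(1/\omega_k),\qquad I_k=I(S;X\mid Y=k).$$
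The *overlap* $\omega_k$ is the large-sample error of the nearest-neighbor rule on class $k$. If $R^\star$ is the Bayes error, then $\sum_k\alpha_k\omega_k\le2R^\star$ (Cover & Hart, 1967).

The *spread* $I_k$ is zero for a single unit-covariance Gaussian and at most $\log m$ for a mixture of $m$ of them. It equals $\frac12\log\det\Sigma_k$ for a Gaussian class with covariance $\Sigma_k\succeq\mathrm{Id}$.

**Density ascent.** We study the flow and the iteration
$$\dot x_t=\nabla\log p(x_t),\qquad\qquad x_{t+1}=x_t+\eta_t\nabla\log p(x_t),\tag{1}$$
where $0<\eta_t\le1$ and $\sum_t\eta_t=\infty$. The choice $\eta_t=1$ is mean shift (Fukunaga & Hostetler, 1975). The score $\nabla\log p$ is exact throughout.

**EAR and attack success.** Let $k^\star$ be the Bayes classifier, and let $f_{\mathcal D}$ be learned from a training set $\mathcal D$ independent of $(X,Y)$. Its EAR is $P_{\rm adv}(x)=\mathbb P_{\mathcal D}(f_{\mathcal D}(x)\ne k^\star(x))$. For a compact attack set $U\ni0$, we measure attack success against the true label:
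$$\mathrm{ASR}(f)=\mathbb P\big(f(X+u)\ne Y\text{ for some }u\in U\big).$$
The perturbation may depend on the input, the classifier and the purifier.

## 3 PURIFICATION WITH ONE GAUSSIAN PER CLASS

### 3.1 Warm-up: A Constant-Factor Guarantee

Our benchmark is the probability that an attacker can lower the posterior of the true class to one half:
$$r_k(U)=\mathbb P\big(\theta_k(X+u)\ge\tfrac12\text{ for some }u\in U\mid Y=k\big).$$
For two classes, this is the attack success rate against the Bayes classifier on class $k$, with ties counted as errors.

**Theorem 1 (Constant-factor purification).** *Suppose that $q_k=\varphi(\cdot-\mu_k)$ and $r_k(\{0\})\le1/200$. The other classes are arbitrary. Then $p$ has a strict local maximum $m_k\in\mathbb B(\mu_k,1)$ with $\theta_k(m_k)<1/2$.*

*For every compact $U\ni0$, the following holds with probability at least $1-4r_k(U)$ given $Y=k$. For all $u\in U$, the flow and every iteration (1) started at $X+u$ converge to $m_k$, and $\theta_k\le1/2$ throughout.*

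Appendix A.2 contains the proof.

**Remark (Uniformity).** The theorem makes no assumption on pairwise separation, and its proof uses no union bound over competitors. These may be exponentially many in $d$, and arbitrarily heavier than class $k$. By whitening, the theorem also covers a common covariance $\Sigma$, with ascent direction $\Sigma\nabla\log p$.

### 3.2 From EAR to Adaptive Attacks

On the event in Theorem 1, purification sends the whole attack set to one point. The joint distribution of the learner's errors at nearby points is therefore irrelevant. Let $g(x)$ be the limit of the flow from $x$, defined arbitrarily if there is no limit.

**Corollary 1 (EAR controls attack success after purification).** *Suppose every class is a unit-covariance Gaussian, and let $\mathcal G=\{k:r_k(\{0\})\le1/200\}$. For every learner,*
$$\mathbb E_{\mathcal D}\,\mathrm{ASR}(f_{\mathcal D}\circ g)\le200\sum_k\alpha_kr_k(U)+\sum_{k\in\mathcal G}\alpha_kP_{\rm adv}(m_k).\tag{2}$$
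*Moreover, $\mathbb P(k^\star(g(X))\ne Y)\le400R^\star$. If $\mathcal G$ contains every class, the constants $200$ and $400$ improve to $4$ and $8$.*

The first term in (2) depends only on the distribution and the attack set. The learner enters through its EAR at one point per class. See Appendix A.3 for the proof.

## 4 PURIFICATION FOR ARBITRARY CLASSES

### 4.1 Effective Density and Alignment

Define the effective log-density, the log-odds against class $k$, and an alignment score by
$$J=\log\frac{p}{\varphi(0)}+\frac12\|\nabla\log p\|^2,\qquad \psi_k=\log\frac{\theta_k}{1-\theta_k},\qquad A_k=\psi_k+\langle\nabla\psi_k,\nabla\log p\rangle .$$
Along the flow, $\dot\psi_k=A_k-\psi_k$.

**Proposition 1 (Global alignment).** *Let $\beta_k=12(1+\sqrt{2L_k})\,\alpha_k\omega_k$. The function $J$ is nondecreasing along the flow, and*
$$|A_k(x)|\ge J(x)-\log\beta_k\qquad\text{for every }x\in\mathbb R^d.\tag{3}$$
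*Consequently, if $\Lambda=J(x_0)-\log\beta_k>0$ and $A_k(x_0)<0$, then*
$$\psi_k(x_t)\le e^{-t}\psi_k(x_0)-(1-e^{-t})\Lambda\qquad(t\ge0).\tag{4}$$

Appendix B.1 contains the proof.

**Remark (Why higher density helps).** By (3), the effective density $e^J$ is at most $\beta_k$ on the surface $A_k=0$. A trajectory that is above this level can never cross the surface.

For two classes, the Gaussian EAR approximation of Anonymous (2027) equals $\bar\Phi\big(\sqrt{nVp}\,(1-2\theta_k)\big)$ to leading order in the neighborhood volume $V$. Here $n$ is the sample size and $k$ is the Bayes label. Under the hypotheses of (4), $p$ rises and $\theta_k$ falls whenever $-\Lambda<\psi_k<0$, so this expression decreases.

### 4.2 Generalization to All Smoothed Classes

Call $x$ *safe for class $k$* if the flow from $x$ satisfies
$$\theta_k(x_t)<\tfrac12\ \text{ for all }t\ge0,\qquad\limsup_{t\to\infty}\theta_k(x_t)\le\sqrt{\omega_k}.$$
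Such a trajectory keeps the Bayes label $k$ at all times and ends with high confidence. We also use the negative effective log-density of the class itself,
$$Z_k=-\log\frac{q_k}{\varphi(0)}-\frac12\|\nabla\log q_k\|^2 .$$
It is nonnegative, and its mean on class $k$ is at most $2I_k$ (Appendix B.3).

**Theorem 2 (Label preservation).** *There is a universal constant $C$ such that the following hold for every distribution in Section 2 and every class $k$.*

*(a) The failure probability satisfies*
$$\mathbb P(X\text{ is not safe for class }k\mid Y=k)\le C\left(\omega_k+\frac{I_k}{\log(1/\omega_k)}\right).\tag{5}$$

*(b) Suppose $L_k\ge32$. If $\theta_k\le1/200$ and $Z_k\le L_k/1000$ throughout $\mathbb B(x,2/\sqrt{L_k})$, then $x$ is safe for class $k$.*

The proof is in Appendices B.2 and B.3. Part (b) is deterministic, so it applies to adversarially chosen inputs. For Gaussian classes with unequal covariances it gives the following bound.

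**Corollary 2 (Adaptive Euclidean attacks).** *Let class $k$ be Gaussian with covariance $\Sigma_k\succeq\mathrm{Id}$. Let $\epsilon\ge0$ and suppose $\epsilon'=\epsilon+2/\sqrt{L_k}\le\sqrt{L_k}/25$. Given $Y=k$, the probability that $\mathbb B(X,\epsilon)$ contains an unsafe point is at most*
$$200\,\mathbb E\Big[\max_{\|u\|\le\epsilon'}\theta_k(X+u)\Bigm|Y=k\Big]+8000\,\frac{I_k}{L_k}.$$

### 4.3 Characterizing Failure

Both terms in (5) are necessary, in every dimension.

**Theorem 3 (Matching lower bound).** *Let $d\ge1$, $0<\omega\le1/10$ and $I\ge0$. There is a two-class Gaussian mixture with $\omega_1\le\omega$ and $I_1\le I$ for which, given $Y=1$, the flow from $X$ eventually stays in the Bayes region of class $2$ with probability at least*
$$\frac18\min\left\{1,\ \omega+\frac{I}{\log(1/\omega)}\right\}.$$
*Moreover, let $q_1=\mathcal N(0,(1+\delta)\mathrm{Id})$, $q_2=\varphi$ and $\alpha_2/\alpha_1=\omega$, where $(1+\delta)^{d/2}=2/\omega$. Then $\omega_1\le\omega$ and $R^\star\le\omega$, but every trajectory converges to a point whose Bayes label is $2$.*

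Appendix B.4 contains the proof.

**The three suspected causes of failure.** Theorems 2 and 3 separate their effects.

- *Overlap* costs a constant multiple of $\omega_k$ when the spread is zero.
- *Prior imbalance* matters only through $\omega_k$.
- *Variance imbalance* has a threshold. For spherical classes whose variances differ by a factor of at most $1+\delta$, rescaling gives $I_k\le d\delta/2$. A class with small overlap is therefore mostly safe when $\delta\ll\log(1/\omega)/d$. For large $d$, it can be lost entirely at $\delta\approx2\log(2/\omega)/d$.

## 5 RELATED WORK

**Theory of purification.** The closest work is Anonymous (2027), whose questions we take up. Their alignment criterion is local and holds to leading order, and their label-preservation result is conditional and concerns the EAR gradient flow. Other guarantees concern processes that lower the noise level over time. Nie et al. (2022) and Xiao et al. (2023) analyze diffusion purification, and Li & Chen (2024) bound the noise levels at which the reverse diffusion retains a sub-population. Wan et al. (2024) prove attraction to well-separated clusters for the corresponding deterministic flow. Those processes return the data distribution when initialized with its noised version. Ascent on a fixed density concentrates mass at modes and needs a different analysis.

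**Mean shift and mode clustering.** Basins of density ascent define population modal clustering (Chacón, 2015). Azizyan et al. (2015) give risk bounds for estimated densities, including Gaussian clusters with separation of order $\sqrt d$. Ramsauer et al. (2021) prove retrieval of well-separated patterns for a closely related iteration. To our knowledge, no earlier result compares density ascent with the Bayes error up to a universal constant, or establishes the law (5).

**Sources of the techniques.** The function $J$ is the variational free energy of the EM algorithm (Neal & Hinton, 1998), of which Gaussian mean shift is an instance (Carreira-Perpiñán, 2007). The same expression appears in Hamilton's (1993) gradient estimate for the heat equation. Our shifting lemma is in the spirit of Nazarov's (2003) use of disjoint normal rays from a convex set, and of Ta-Shma's (2015) injective proof of the isolation lemma.

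## 6 CONCLUSION

For smoothed classes, the worst-case label error of density ascent has order $\min\{1,\omega+I/\log(1/\omega)\}$. Raising the density is thus reliable when overlap is small and spread is small compared with $\log(1/\omega)$. Without the second condition, a very small Bayes error does not prevent failure.

Our results assume exact scores. Theorem 2 covers the continuous flow only, and its constant is large and unoptimized. The attack bounds compare purification with the Bayes posterior, which need not give the most robust classifier.

## A PROOFS OF SECTION 3

### A.1 Auxiliary lemmas

**Lemma 1 (Tangent Gaussians).** *Let $\nu$ be a nonzero finite measure, and write $q=\nu*\varphi=\varphi e^F$. Then $F$ is smooth and convex. Its gradient $a$ and Hessian $H$ are the mean and covariance of the posterior $\nu_x(ds)\propto\varphi(x-s)\nu(ds)$. Set*
$$J_q=F-\langle a,x\rangle+\tfrac12\|a\|^2=\log\frac q{\varphi(0)}+\tfrac12\|\nabla\log q\|^2 .$$
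*Then:*

1. *$q(z)\ge e^{J_q(x)}\varphi(z-a(x))$ for all $z$, with equality at $z=x$.*
2. *$\nabla J_q=H(a-x)$.*
3. *If $\nu$ is a probability measure, $-J_q(x)=\mathrm{KL}(\nu_x\|\nu)+\frac12\operatorname{tr}H(x)$.*

*Proof.* We have $F(x)=\log\int e^{\langle s,x\rangle-\|s\|^2/2}\nu(ds)$, an everywhere finite log-Laplace transform. This gives the claims about $F$, $a$ and $H$. Item 1 restates $F(z)\ge F(x)+\langle a(x),z-x\rangle$. Item 2 follows by differentiation. For item 3, use
$$\mathrm{KL}(\nu_x\|\nu)=-\log\frac{q(x)}{\varphi(0)}-\frac12\int\|x-s\|^2\nu_x(ds),$$
and note that the integral equals $\|x-a\|^2+\operatorname{tr}H$. ∎

Take $q=p$. Item 3 gives $\|\nabla\log p\|^2\le2\log(\varphi(0)/p)$. Since $p$ is nondecreasing along the flow, each trajectory has bounded speed and exists for all time. With $a(x)=x+\nabla\log p(x)$, it satisfies
$$x_t=e^{-t}x_0+\int_0^te^{\tau-t}a(x_\tau)\,d\tau .\tag{6}$$

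**Lemma 2 (Inradius and polar).** *Let $\rho>0$, and let $\mathcal K$ be closed and convex with $\gamma(\mathcal K^c)<\bar\Phi(\rho)$. Then $\mathbb B(0,\rho)\subseteq\mathcal K$. The polar $\mathcal K^\circ=\{b:\langle b,z\rangle\le1\ \text{for all }z\in\mathcal K\}$ is compact, and*
$$0\in\mathcal K^\circ\subseteq\mathbb B(0,1/\rho)\subseteq\rho^{-2}\mathcal K .$$
*For $t>0$, a point $z$ lies in $t\mathcal K$ if and only if $\langle z,b\rangle\le t$ for all $b\in\mathcal K^\circ$.*

*Proof.* If a point of $\mathbb B(0,\rho)$ were outside $\mathcal K$, separation would give a half-space of measure at least $\bar\Phi(\rho)$ disjoint from $\mathcal K$. The inclusions follow, and the last claim is the bipolar theorem. ∎

The next lemma replaces a union bound over competitors.

**Lemma 3 (Adaptive shifts).** *Let $\Psi:\mathbb R^d\to\mathbb R$ be convex and let $B\subset\mathbb R^d$ be a finite ordered set. Let $b(x)$ be the first maximizer of $\Psi(x+b)$ over $b\in B$. For $X\sim\mathcal N(\xi,\mathrm{Id})$, every Borel set $E$ and every $\lambda$,*
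$$\mathbb P\Big(X+b(X)\in E,\ \ \max_{b\in B}\big[\langle X-\xi,b\rangle+\tfrac12\|b\|^2\big]\le\lambda\Big)\le e^\lambda\,\mathbb P(X\in E).$$

*Proof.* We first show that $x\mapsto x+b(x)$ is injective. Suppose $x+b=x'+b'=z$, where $b=b(x)$ and $b'=b(x')$. Maximality gives $\Psi(x+b')\le\Psi(z)$ and $\Psi(x'+b)\le\Psi(z)$. The midpoint of $x+b'$ and $x'+b$ is $z$, so convexity forces equality in both. Hence $b$ and $b'$ are both maximizers at $x$ and at $x'$. The ordering gives $b=b'$, and so $x=x'$.

Now partition the event in the statement into sets $D_b$ according to the value of $b(x)$. The translates $D_b+b$ are disjoint subsets of $E$. On $D_b$ we have $\varphi(x-\xi)\le e^\lambda\varphi(x+b-\xi)$. Integrate over $D_b$ and sum over $b$. ∎

### A.2 Proof of Theorem 1

Translate so that $\mu_k=0$, and condition on $Y=k$, so that $X\sim\gamma$. The function
$$F=-\log(1-\theta_k)=\log\frac{p}{\alpha_k\varphi}$$
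is convex and nonnegative. With $a=\nabla F$, we have $\nabla\log p(x)=a(x)-x$.

Let $\mathcal K=\{F\le\log2\}$ and $B=\mathcal K^\circ$. Since $\gamma(\mathcal K^c)\le1/200<\bar\Phi(2.5)$, Lemma 2 gives
$$\mathbb B(0,2.5)\subseteq\mathcal K,\qquad B\subseteq\mathbb B(0,0.4)\subseteq0.16\,\mathcal K .$$

**Step 1: An invariant set.** Let $\mathcal K'=\{x:x+B\subseteq\mathcal K\}$, a closed convex subset of $\mathcal K$. For $x\in\mathcal K'$ and $b\in B$,
$$\langle a(x),b\rangle\le F(x+b)-F(x)\le\log2 .$$
Thus $a(x)\in(\log2)\mathcal K$. This set lies in $\mathcal K'$ because $\log2+0.16<1$.

A step of (1) is a convex combination of $x$ and $a(x)$, so every iteration preserves $\mathcal K'$. The flow is a limit of its Euler approximations, so it also preserves $\mathcal K'$.

**Step 2: Convergence.** Let $\|x\|\le1$ and $\|z\|=1.5$. Then $x\pm z\in\mathcal K$. Under the posterior of $S$ at $x$ in the full mixture,
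$$1+\tfrac12\mathbb E\langle S,z\rangle^2\le\mathbb E\cosh\langle S,z\rangle=\tfrac12\big(e^{F(x+z)-F(x)}+e^{F(x-z)-F(x)}\big)\le2 .$$
So the posterior second moment in each unit direction is at most $8/9$. It follows that $a$ maps $\mathbb B(0,1)$ into itself and is an $8/9$-contraction there.

Its fixed point $m_k$ is a strict local maximum, since $\nabla^2\log p(m_k)\preceq-\frac19\mathrm{Id}$. Also $F(m_k)<\log2$. Otherwise the convex function $F$ would attain its maximum over $\mathcal K$ at an interior point and would equal $\log2$ on $\mathcal K$, giving $r_k(\{0\})=1$.

Now start in $\mathcal K'$. By Step 1 and (6), or its discrete analogue, $x_t$ is a convex combination of $x_0\in\mathcal K$ and a point of $(\log2)\mathcal K$. The weight of $x_0$ tends to zero, so eventually $x_t\in0.7\,\mathcal K$. From then on $\mathbb B(x_t,0.75)\subseteq\mathcal K$, and convexity gives
$$\|a(x_t)\|\le(\log2)/0.75<0.93 .$$
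The trajectory therefore enters $\mathbb B(0,1)$, where contraction makes it converge to $m_k$.

**Step 3: Probability of starting in the invariant set.** Let $\Psi(x)=\max_{u\in U}F(x+u)$ and $E=\{\Psi>\log2\}$. Then $\Psi$ is convex and $\gamma(E)\le r_k(U)$. The inclusion $X+U\subseteq\mathcal K'$ fails exactly when $\max_{b\in B}\Psi(X+b)>\log2$.

If $X\notin E$, then $X\in\mathcal K$, so $\langle X,b\rangle+\frac12\|b\|^2\le1.08$ for every $b\in B$. For each finite $B'\subseteq B$, Lemma 3 now gives
$$\mathbb P\Big(\max_{b\in B'}\Psi(X+b)>\log2\Big)\le(1+e^{1.08})\,\gamma(E)\le4r_k(U).$$
Let $B'$ increase to a dense subset of $B$. By continuity of $\Psi$, these events increase to the event for $B$. ∎

### A.3 Proof of Corollary 1

For $k\in\mathcal G$, an attack on class $k$ can succeed only if the event of Theorem 1 fails or $f_{\mathcal D}(m_k)\ne k=k^\star(m_k)$. This has probability at most $4r_k(U)+P_{\rm adv}(m_k)$. For $k\notin\mathcal G$, we have $200r_k(U)\ge1$. Averaging over classes gives (2).

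For the second claim, take $U=\{0\}$ and $f_{\mathcal D}=k^\star$. Let $\pi(x)$ be the largest class posterior at $x$. Given $X=x$, the event $\theta_Y(x)\ge1/2$ has probability $1-\pi(x)$ if $\pi(x)>1/2$, and probability $1\le2(1-\pi(x))$ otherwise. Hence $\sum_k\alpha_kr_k(\{0\})\le2R^\star$. ∎

## B PROOFS OF SECTION 4

**Notation.** In B.1–B.3 we fix the class $k$ and drop its index from $\theta,\psi,A,Z,\omega$ and $L$. Let
$$p_0=q_k,\qquad p_1=p/\alpha_k-q_k .$$
The function $p_0$ is a probability density, while $p_1$ may have any finite positive mass. Since $\omega=\int p_0p_1/(p_0+p_1)$,
$$\int\min(p_0,p_1)\le2\omega=2e^{-L}.\tag{7}$$
Let $F_i,a_i,J_i$ be the objects of Lemma 1 for $p_i$, and let $H=\nabla^2F_0$. Then
$$\psi=F_1-F_0,\qquad Z=-J_0\ge0,\qquad\|H\|_{\rm op}\le\operatorname{tr}H\le2Z .$$
Define
$$\Delta=a_1-a_0,\qquad M=\langle\Delta,x-a_0\rangle-\psi .$$
The velocity of the flow is $v=a-x$, where $a=a_0+\theta\Delta$.

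Let $h$ be the binary entropy, so that $\log(1+e^\psi)-\theta\psi=h(\theta)$. Substituting into the definitions of $A$ and $J$ gives
$$A=-M+\theta\|\Delta\|^2,\qquad J-\log\alpha_k=-Z-\theta M+\tfrac12\theta^2\|\Delta\|^2+h(\theta).\tag{8}$$
We also use the Mills ratio bound $\bar\Phi(r)\ge e^{-r^2/2}/(3(1+r))$ for $r\ge0$, a weak form of the inequality of Birnbaum (1942).

### B.1 Proof of Proposition 1

Monotonicity of $J$ follows from item 2 of Lemma 1, since a covariance matrix is positive semidefinite.

Fix $x$ and define the convex quadratic $\chi(t)=-Z-tM+\frac12t^2\|\Delta\|^2$. By (8),
$$A=\chi'(\theta),\qquad J-\log\alpha_k=\chi(\theta)+h(\theta).$$
Let $t$ minimize $\chi$ on $[0,1]$, and put $\Gamma=-\chi(t)\ge0$. Convexity gives $\chi(t)\ge\chi(\theta)-|A|$, so
$$|A|\ge J-\log\alpha_k-\log2+\Gamma .\tag{9}$$

It remains to bound $\Gamma$ from below. The tangent Gaussians of $p_0$ and $p_1$ at $x$ are
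$$u_0(z)=e^{-Z}\varphi(z-a_0),\qquad u_1(z)=u_0(z)e^{\ell(z)},\qquad\ell(z)=\langle\Delta,z-a_0\rangle-M .$$
They satisfy $u_i\le p_i$ and $u_0e^{t\ell}=e^{-\Gamma}\varphi(\cdot-a_0-t\Delta)$. Hence (7) implies
$$2e^{-L}\ge e^{-\Gamma}\,\mathbb E\min\{e^{-tN},e^{(1-t)N}\},\qquad N\sim\mathcal N\big(\chi'(t),\|\Delta\|^2\big).$$

There are three cases.

- If $t=0$, then $\chi'(t)\ge0$. The minimum equals one when $N\ge0$, so the expectation is at least $1/2$.
- If $t=1$, then $\chi'(t)\le0$, and the same bound follows from the event $N\le0$.
- If $0<t<1$, then $\chi'(t)=0$. Put $r=t\|\Delta\|$, so that $r^2/2=\chi(0)-\chi(t)\le\Gamma$. The event $N\ge0$ contributes at least $e^{r^2/2}\bar\Phi(r)\ge1/(3(1+\sqrt{2\Gamma}))$.

In every case $\Gamma\ge L-\log(6(1+\sqrt{2\Gamma}))$. Considering $\Gamma\le L$ and $\Gamma>L$ separately, we get
$$\Gamma\ge L-\log\big(6(1+\sqrt{2L})\big).$$
Together with (9), this proves (3).

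Under the hypotheses of (4), monotonicity of $J$ gives $|A(x_t)|\ge\Lambda$ at all times. By continuity, $A(x_t)\le-\Lambda$. Integrating $\dot\psi+\psi\le-\Lambda$ proves (4). ∎

### B.2 Entering the trapping region

A typical starting point need not satisfy the hypotheses of (4). Even when $\theta$ is small, the competitors can make the term $\theta M$ in (8) very large. The next lemma shows that the flow quickly reduces this term.

Set $c=10^{-3}$ and $\kappa=10^{-2}$, and assume $L\ge32$. The functions $F_i$ and $a_i$ depend on the choice of origin. Call an origin *admissible* if $F_0\ge-cL$ everywhere. By item 1 of Lemma 1, the point $a_0(z)$ is an admissible origin whenever $Z(z)\le cL$.

For an admissible origin, define
$$\mathcal K=\{F_1\le-L/2\},\qquad B=\mathcal K^\circ,\qquad\Omega(x)=\max_{b\in B}F_1(x+b).$$
Outside $\mathcal K$ we have $\min(p_0,p_1)\ge e^{-L/2}\varphi$. By (7) and the Mills ratio bound,
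$$\gamma(\mathcal K^c)\le2e^{-L/2}<\bar\Phi(\sqrt L/2).$$
Lemma 2 therefore gives
$$\mathbb B(0,\sqrt L/2)\subseteq\mathcal K,\qquad B\subseteq\mathbb B(0,2/\sqrt L)\subseteq\tfrac12\mathcal K .\tag{10}$$
The function $\Omega$ is finite and convex, and $\Omega\ge F_1$.

**Lemma 4 (Entry).** *Suppose that, for some admissible origin,*
$$Z(x_0)\le cL,\qquad\|a_0(x_0)\|^2\le8cL,\qquad\langle a_0(x_0),x_0\rangle\le3L,\tag{11}$$
$$\Omega(x_0)\le F_0(x_0)+\log\kappa .\tag{12}$$
*Then $x_0$ is safe.*

*Proof.* Consider the conditions
$$\Omega-F_0\le1+\log\kappa,\qquad\|a_0\|\le\sqrt L/8,\qquad Z\le L/8 .\tag{13}$$
All three are strict at $x_0$. Let $T\in[0,\infty]$ be the first time at which one of them is an equality or $\theta M\le L/8$. We show that $T$ is finite and that (13) is still strict at time $T$.

**Step 1: Consequences of (13).** Fix $x$ satisfying (13). Then $\theta\le e^\psi\le e\kappa<0.03$.

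The function $b\mapsto\log(1+e^{F_1(x+b)-F_0(x)})$ is convex and nonnegative. It is at most $0.03$ on $B$, and its gradient at zero is $\theta a_1$. Hence $\langle\theta a_1,b\rangle\le0.03$ for $b\in B$. By Lemma 2 and (10),
$$\theta a_1\in0.03\,\mathcal K,\qquad a_0\in\tfrac14\mathcal K,\qquad a=(1-\theta)a_0+\theta a_1\in\tfrac12\mathcal K .\tag{14}$$

Let $M_1=\langle a_1,x\rangle-F_1(x)-L/2$. The tangent inequality for $F_1$ gives $\langle a_1,z\rangle\le M_1$ for all $z\in\mathcal K$. In particular $M_1\ge0$, and (14) gives
$$\langle a_1,a_0\rangle\le\tfrac14M_1,\qquad\theta\|a_1\|^2\le0.03M_1 .$$
Expanding the definition of $M$ yields
$$M=M_1+\tfrac L2-\langle a_1,a_0\rangle-Z+\tfrac12\|a_0\|^2\ge\tfrac34M_1+\tfrac38L .$$
On the other hand,
$$\theta\|\Delta\|^2\le2\theta\|a_1\|^2+2\|a_0\|^2\le0.06M_1+L/32 .$$
Combining these with (8), we obtain
$$\theta\|\Delta\|^2\le M/2,\qquad A\le-M/2<0 .\tag{15}$$

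**Step 2: The time $T$ is short.** For $t<T$ we have $\theta M>L/8\ge4$. Since $-\theta\psi\le1$ always,
$$\frac d{dt}\log(1+e^\psi)=\theta(A-\psi)\le1-\tfrac12\theta M\le-\tfrac14\theta M .$$
The function $\log(1+e^\psi)$ is nonnegative and starts at a value at most $\kappa$. Hence $\int_0^T\theta M\,dt\le4\kappa$. With (15), this gives
$$T\le\frac{32\kappa}L,\qquad\int_0^T\|\theta\Delta\|^2\,dt\le2\kappa .\tag{16}$$

**Step 3: The last two conditions remain strict.** Lemma 1 gives $\nabla Z=-H(v-\theta\Delta)$. Therefore
$$\dot Z=-\langle Hv,v\rangle+\langle H\theta\Delta,v\rangle\le-\tfrac12\langle Hv,v\rangle+Z\|\theta\Delta\|^2 .$$
By Grönwall's inequality and (16), $Z\le e^{2\kappa}cL\le2cL<L/8$ on $[0,T]$. Integrating the same inequality gives $\int_0^T\langle Hv,v\rangle\,dt\le4cL$.

We have $\dot a_0=Hv$ and $\|Hv\|^2\le4cL\langle Hv,v\rangle$. By Cauchy–Schwarz, for $t\le T$,
$$\|a_0(x_t)\|\le\sqrt{8cL}+4cL\sqrt T\le(\sqrt{8c}+3c)\sqrt L<\sqrt L/8 .$$

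**Step 4: The first condition remains strict.** Let $t\le T$. By (10) and (14), $a(x_t)+B\subseteq\mathcal K$. Thus
$$\Omega(a(x_t))\le-L/2\le F_0(x_0)+\log\kappa,$$
where the second inequality uses admissibility. Equations (6) and (12), together with convexity of $\Omega$, now give
$$\Omega(x_t)\le F_0(x_0)+\log\kappa .$$

Next, (6) can be written as
$$x_t-x_0=-(1-e^{-t})x_0+\int_0^te^{\tau-t}(a_0+\theta\Delta)(x_\tau)\,d\tau .$$
By convexity of $F_0$, together with (11), (13) and (16),
$$F_0(x_t)-F_0(x_0)\ge\langle a_0(x_0),x_t-x_0\rangle\ge-3LT-\frac{\sqrt L}8\Big(\frac{T\sqrt L}8+\sqrt{2\kappa T}\Big)\ge-97.5\kappa>-1 .$$
Hence $\Omega(x_t)-F_0(x_t)<1+\log\kappa$.

**Step 5: Trapping.** All of (13) is strict at time $T$, so $\theta M\le L/8$ at $x_T$. By (8), $J(x_T)-\log\alpha_k\ge-L/4$. Since $L\ge32$,
$$J(x_T)-\log\beta_k\ge\tfrac34L-\log\big(12(1+\sqrt{2L})\big)\ge L/2 .$$
Step 1 gives $A(x_T)<0$, and $\psi<0$ on $[0,T]$. Apply (4) starting from $x_T$. It shows that $\psi$ remains negative and that $\limsup_{t\to\infty}\psi(x_t)\le-L/2$. Since $\theta\le e^\psi$, the point $x_0$ is safe. ∎

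### B.3 Proofs of Theorem 2 and Corollary 2

*Proof of Theorem 2(a).* If $L<32$, the claim holds with $C=e^{32}$. Assume $L\ge32$. All probabilities are conditional on $Y=k$.

**Step 1: An information bound.** Define
$$W(s,x)=Z(x)+\tfrac12\|a_0(x)-s\|^2,\qquad\mathrm{mmse}=\mathbb E\|S-a_0(X)\|^2 .$$
Neither depends on the origin. Item 3 of Lemma 1 gives $\mathbb EZ(X)=I_k+\frac12\mathrm{mmse}$.

The I-MMSE identity (Guo et al., 2005) states that, for $S$ with finite second moment,
$$I(S;S+G)=\frac12\int_0^1\mathbb E\big\|S-\mathbb E[S\mid\sqrt\tau S+G]\big\|^2\,d\tau .$$
The integrand is nonincreasing in $\tau$, so $\mathrm{mmse}\le2I_k$. Thus
$$\mathbb EZ(X)\le2I_k,\qquad\mathbb EW(S,X)\le3I_k .\tag{17}$$

**Step 2: An origin independent of the noise.** Condition also on $S=s$. Item 1 of Lemma 1, evaluated at $z=s$, gives $W(s,s)\le W(s,x)$ for all $x$. If $W(s,s)>cL$, the event $W(s,X)>cL$ is therefore certain, and bound (18) below is trivial.

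Otherwise, move the origin to $a_0(s)$. This origin is admissible. In the new coordinates, $X\sim\mathcal N(s,\mathrm{Id})$ with $\|s\|^2\le2cL$. For every $x$, the triangle inequality gives
$$W(s,x)\le cL\quad\Longrightarrow\quad Z(x)\le cL\ \text{ and }\ \|a_0(x)\|^2\le8cL .$$

Since $\int e^{F_0}d\gamma=1$, the Cauchy–Schwarz and Markov inequalities give
$$\mathbb P(F_0(X)>2.5L)\le e^{\|s\|^2/2}\,\gamma(F_0>2.5L)^{1/2}\le e^{cL-1.25L}\le\omega .$$
Also $\langle a_0,x\rangle=F_0+Z+\frac12\|a_0\|^2$. So (11) holds at $X$ unless $W(s,X)>cL$ or $F_0(X)>2.5L$.

**Step 3: Condition (12).** The function $z\mapsto\max_{b\in B}\langle z,b\rangle$ is $2/\sqrt L$-Lipschitz. It is at most one on $\mathcal K$, and $\gamma(\mathcal K)\ge1/2$. By Gaussian isoperimetry (Borell, 1975), the points at distance more than $r$ from a set of measure at least $1/2$ have measure at most $e^{-r^2/2}$. Taking $r=\sqrt{2L}$ shows that, with probability at least $1-\omega$,
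$$\max_{b\in B}\big[\langle X-s,b\rangle+\tfrac12\|b\|^2\big]\le1+2\sqrt2+2/L<4 .$$

Let $E_s=\{z:W(s,z)>cL\text{ or }\theta(z)\ge1/200\}$. We claim that if $b\in B$ and $F_1(x+b)>F_0(x)+\log\kappa$, then $z=x+b$ lies in $E_s$. Indeed, if $W(s,z)\le cL$, convexity gives
$$F_0(z)\le F_0(x)+\langle a_0(z),b\rangle\le F_0(x)+2\sqrt{8c}\le F_0(x)+0.2 .$$
Then $\psi(z)>\log\kappa-0.2$, which implies $\theta(z)\ge1/200$.

Apply Lemma 3 with $\Psi=F_1$, $E=E_s$, $\lambda=4$ and a finite subset of $B$. Let this subset increase to a dense subset of $B$. We obtain
$$\mathbb P\big(\text{(12) fails at }X\big)\le\omega+e^4\,\mathbb P(X\in E_s).$$

**Step 4: Averaging.** By Lemma 4, for every $s$,
$$\mathbb P(X\text{ is not safe}\mid S=s)\le2\omega+(1+e^4)\,\mathbb P(W(s,X)>cL\mid S=s)+e^4\,\mathbb P\big(\theta(X)\ge\tfrac1{200}\mid S=s\big).\tag{18}$$
Average over $S$, and use Markov's inequality with (17) and $\mathbb E\theta(X)=\omega$. The result is
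$$\mathbb P(X\text{ is not safe})\le(2+200e^4)\,\omega+3000(1+e^4)\frac{I_k}L .\qquad∎$$

*Proof of Theorem 2(b).* Move the origin to $a_0(x)$. It is admissible, and (11) holds at $x$ because $a_0(x)=0$ in these coordinates.

For $b\in B$, the segment from $x$ to $x+b$ lies in $\mathbb B(x,2/\sqrt L)$, where $\|H\|_{\rm op}\le2cL$. Taylor's theorem gives $F_0(x+b)-F_0(x)\le cL\|b\|^2\le4c$. Hence
$$F_1(x+b)-F_0(x)\le\psi(x+b)+4c\le-\log199+4c<\log\kappa .$$
This is (12), so Lemma 4 applies. ∎

*Proof of Corollary 2.* The hypothesis on $\epsilon'$ implies $L\ge50$. For a Gaussian class with mean $\mu_k$,
$$Z(x)=I_k+\tfrac12(x-\mu_k)^\top(\Sigma_k^{-1}-\Sigma_k^{-2})(x-\mu_k).$$
The matrix in this expression has eigenvalues in $[0,1/4]$, so $Z(x+u)\le2Z(x)+\|u\|^2/4$. Thus $Z(X)\le L/4000$ implies $Z\le L/1000$ on $\mathbb B(X,\epsilon')$.

If also $\theta\le1/200$ on that ball, Theorem 2(b) shows that every point of $\mathbb B(X,\epsilon)$ is safe. Markov's inequality and (17) bound the probabilities of the two exceptions by the two terms in the statement. ∎

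### B.4 Proof of Theorem 3

Let $L=\log(1/\omega)\ge\log10$ and $w=\min\{1,I/(3L)\}$. Since $\min\{1,\omega+I/L\}\le4\max\{\omega,w\}$, it suffices to obtain failure probability $\frac12\max\{\omega,w\}$.

**Case 1: $w\le\omega$.** Take two equally likely unit-covariance Gaussians with means $\pm r\mathbf e_1$, where $\bar\Phi(r)=\omega/2$. Then $I_1=0$ and $\omega_1\le\int\min(q_1,q_2)=\omega$.

By symmetry, the bisecting hyperplane is invariant under the flow, so no trajectory crosses it. A fraction $\omega/2$ of class $1$ starts in the Bayes region of class $2$ and stays there.

**Case 2: $w>\omega$.** Choose $\delta$ with $(1+\delta)^{d/2}=2/\omega$. For a large number $R$, set
$$q_1=w\,\mathcal N(0,(1+\delta)\mathrm{Id})+(1-w)\,\mathcal N(R\mathbf e_1,\mathrm{Id}),\qquad q_2=\varphi,\qquad\alpha_2/\alpha_1=\omega .$$
Then $\omega_1=\int\omega q_1q_2/(q_1+\omega q_2)\le\omega$. Conditioning on the mixture component gives
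$$I_1\le h(w)+w\log(2/\omega)\le w(1+L)+w(L+\log2)\le3wL\le I .$$

As $R\to\infty$, the function $p/\alpha_1$ converges in $C^1$ on compact sets to
$$p_\infty=w\,\mathcal N(0,(1+\delta)\mathrm{Id})+\omega\varphi .$$
This limit satisfies $\langle x,\nabla p_\infty(x)\rangle<0$ for $x\ne0$. At the origin, the limiting odds in favor of class $2$ are $2/w\ge2$.

Choose $r_0>0$ so that these limiting odds exceed $3/2$ on $\mathbb B(0,r_0)$. Choose $r_1>r_0$ so that $\mathbb B(0,r_1)$ contains at least half the mass of $\mathcal N(0,(1+\delta)\mathrm{Id})$. For large $R$, class $2$ is the Bayes label on $\mathbb B(0,r_0)$, and $\langle x,\nabla\log p(x)\rangle<0$ on the compact annulus $r_0\le\|x\|\le r_1$.

Every trajectory starting in $\mathbb B(0,r_1)$ therefore enters $\mathbb B(0,r_0)$ and stays there. Given $Y=1$, this has probability at least $w/2$.

**The final claim.** Take $w=1$ in Case 2. Then $p/\alpha_1=p_\infty$, and every trajectory converges to the origin, where the odds in favor of class $2$ equal $2$. Always predicting class $1$ has error $\alpha_2\le\omega$, so $R^\star\le\omega$. ∎
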